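\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=0.8in,right=0.8in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
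\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Arbitrage-Free Lower Bounds for Path-Space Model Risk\\ via Local Embedding of Signature Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ichiba and Shi bound robust expectations and probabilities over all path laws whose signature coordinates lie within given transport budgets of a baseline. We study how far their bounds improve when only martingale models are admitted, for a Black--Scholes baseline, signatures of log-prices, and small budgets. The main tool is a local embedding theorem, valid at every truncation level and for any number of assets. A smooth perturbation of the signature density, compactly supported where that density is positive, is realized at small amplitude by a martingale model if and only if it preserves the forward prices. Consequently, the martingale constraint does not lower the first-order premium of any affine score. For Lyndon words on one asset, the relative improvement at budget scale $\eps$ is at most of order $\exp(-\sigma\sqrt{8T\log(1/\eps)})$. This order is attained when the terminal log-price has a positive coefficient. For algebraically independent coordinates, martingale models also attain the probability bound to leading order at almost every threshold. Finally, at every truncation level, martingale models with zero transport cost change the prices of discretely monitored Asian, lookback and knock-out calls.
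\end{abstract}

\tableofcontents

\section{Introduction}

A robust price is a supremum over a set of plausible models. When the set is a transport neighborhood of a baseline, it contains many laws under which discounted prices are not martingales. Such laws are not pricing models, so the first way to tighten a robust price is to discard them. For Wasserstein neighborhoods of order greater than one, this typically lowers the robust premium already at first order in the radius \citep{BDOW,ST}.

\citet{IS} introduced neighborhoods of a different kind. Their Signature Optimal Transport (Sig-OT) ambiguity set $\cU_\delta(P_0)$ consists of the path laws that admit one coupling with $P_0$ under which each selected signature coordinate $\phi_I$, $I\in\cW$, moves by at most $\delta_I$ on average. For a score $s=\sum_I\ell_I\phi_I$ they bound the robust premium by the effective budget
\[
\kappa=\sum_{I\in\cW}|\ell_I|\delta_I ,
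\]
and they derive a shifted-threshold bound for the probability of $\{s\ge b\}$. They then apply the premium bound to fitted surrogates of Asian and lookback calls, with a Black--Scholes baseline and the signature of the log-price. No martingale condition is imposed on the competing laws. We ask how much is gained, in that setting, by imposing one.

One might expect a large gain. The dimension of the truncated signature grows exponentially with the level, whereas a martingale model for one asset can choose only a scalar volatility. For the pair formed by a continuous martingale and its maximum, the joint law already satisfies infinitely many linear constraints \citep{Rogers}. Our main result, Theorem~\ref{thm:embedding}, shows that log-price signatures behave differently. Near the Black--Scholes law, \emph{the forward prices are the only constraint on smooth compactly supported perturbations of the law of the truncated signature}.

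This gives lower bounds for the robust values. Take budgets $\eps\delta$ with $\eps\downarrow0$.

\begin{enumerate}[label=(\arabic*)]
\item For every word set and score, martingale models with covariance arbitrarily close to the baseline produce the same first-order premium as all path laws together. This premium is $\eps\kappa$ when the selected coordinates are algebraically independent (Theorem~\ref{thm:first}).

\item For Lyndon words and one asset with volatility $\sigma$, the martingale premium is at least
\[
\eps\kappa-C\eps\exp\big(-\sigma\sqrt{8T\log(1/\eps)}\big).
\]
The order of the correction is sharp if the terminal log-price has a positive coefficient. If the score does not involve that coordinate, the premium is exactly $\eps\kappa$ for small $\eps$ (Theorem~\ref{thm:second}).

\item For algebraically independent coordinates and almost every $b$, martingale models raise the probability of $\{s\ge b\}$ by $\sqrt{2\kappa f(b)\eps}+o(\sqrt\eps)$, where $f$ is the baseline density of the score. This matches the shifted-threshold bound (Theorem~\ref{thm:prob}).
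\end{enumerate}

The same construction limits what surrogates can achieve. Consider a continuous, discretely monitored payoff of polynomial growth in the prices. Theorem~\ref{thm:zero} shows that the law of a truncated signature fixes its martingale price only if European options of the same maturity already do so. Raising the truncation level therefore determines the price of no further claim of this kind.

\paragraph{Contribution.}
We prove the local embedding theorem and use it to show that both affine Sig-OT bounds are asymptotically sharp within arbitrage-free models, under the conditions above. We also identify the discretely monitored claims that keep model risk at zero budget. \citet{IS} show that their bounds are exact for an ambient relaxation whose laws need not come from paths. Their Appendix~B gives a strict gap at the path level for a Dirac baseline. Our extremal models are diffusions whose covariance depends on the running signature.

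\paragraph{Connections to the literature.}
First-order model risk under a martingale constraint is computed by \citet{BDOW} and \citet{ST} in one and two periods, and by \citet{JO} for causal transport. The recovery of a diffusion from a given flow of marginals goes back to \citet{Gyongy} and \citet{Dupire}; see \citet{BS} for path functionals. Our problem is to construct such a flow from its endpoint. Duality for terminal and path-dependent constraints is developed by \citet{TT} and \citet{GL}. As in that literature, we use the linearity of the forward equation in the density and the density times the covariance. Continuous martingales with the one-time marginals of Brownian motion or of Black--Scholes were constructed by \citet{Albin}, \citet{Oles} and \citet{Hobson}. These match the signature at level one, and Section~\ref{sec:zero} builds on Hobson's idea of splitting the baseline density into pieces with different volatilities. Pricing from signature payoffs is studied by \citet{LNP}. Solving underdetermined equations by algebraic identities is an idea of \citet[Section~2.3.8]{Gromov}, used for drift control of Fokker--Planck equations by \citet{DL}. \citet{IMOT} give a general theory of compactly supported solutions under a finite-dimensional cokernel condition. The step specific to signatures is Lemma~\ref{lem:algebra}, which shows that our cokernel has dimension $d+1$ at every level.

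\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:embedding} proves the embedding theorem. Section~\ref{sec:bounds} treats expectations and probabilities, and Section~\ref{sec:zero} treats zero budgets. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:density} establishes the properties of the baseline density.

\section{Preliminaries}\label{sec:prelim}

We fix a horizon $T>0$, a number of assets $d\ge1$, a truncation level $N\ge1$, an interest rate $r\in\R$ and a positive definite $d\times d$ matrix $\Sigma$. We write $\sigma_i=\sqrt{\Sigma_{ii}}$. Positive constants $c$ may change from line to line.

\subsection{Martingale models and their signatures}

\begin{definition}[Martingale models]
A martingale model is the law of a continuous log-price process satisfying
\begin{equation}\label{eq:model}
X_0=0,\qquad dX^i_t=(r-\tfrac12a^{ii}_t)\,dt+dM^i_t,\qquad d\langle M\rangle_t=a_t\,dt .
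\end{equation}
Here $M$ is a local martingale, and $a$ is progressively measurable with values in some compact set of positive definite matrices. For $\eta\in(0,\infty]$, the class $\cM_\eta$ consists of the models with $|a_t-\Sigma|\le\eta$. The baseline $P_0$ is the model with $a\equiv\Sigma$.
\end{definition}

In each model $X_t$ has all exponential moments, and the discounted prices $\widetilde S^i_t=e^{X^i_t-rt}$ are true martingales.

Let $Z_t$ be the level-$N$ Stratonovich signature of the time-augmented path of $X$ on $[0,t]$. It takes values in the free step-$N$ nilpotent group $G$ over $\R^{d+1}$; see \citet{FV}. The Lie algebra $\fg$ has generators $V_0,V_1,\dots,V_d$, where $0$ is the time letter. We view its elements as left-invariant vector fields. The level-one coordinates on $G$ are $t,x_1,\dots,x_d$, and $G_t$ denotes the slice on which time equals $t$. We use exponential coordinates and their Lebesgue measures on $G$ and $G_t$. Left and right translations preserve these measures, so every $W\in\fg$ has formal adjoint $W^*=-W$.

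By It\^o's formula, $Z$ has generator $A+\sum_{i,j}a^{ij}_tD_{ij}$ under \eqref{eq:model}, where
\[
A=V_0+r\sum_{i=1}^dV_i,\qquad D_{ij}=\tfrac14(V_iV_j+V_jV_i)-\tfrac12\1_{\{i=j\}}V_i .
\]
The functions $h_0=1$ and $h_i=e^{x_i-rt}$, $1\le i\le d$, are annihilated by $A$ and by every $D_{jk}$.

Let $\cK_t$ be the closure of the set of level-$N$ signatures of time-augmented piecewise linear paths on $[0,t]$. Let $\Omega$ be the interior of $\bigcup_{t>0}\cK_t$ in $G$, and put $\Omega_t=\Omega\cap G_t$. In the next lemma the baseline runs for all $t>0$.

\begin{lemma}[Baseline density]\label{lem:density}
Under $P_0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a smooth function $p\ge0$ on $\{t>0\}$ whose restriction $p_t$ to $G_t$ is the density of $Z_t$, and $\{p>0\}=\Omega$.
\item Each $\Omega_t$ is connected and dense in $\cK_t$. It is invariant under left and right multiplication by $e^{x\cdot V}$, where $x\in\R^d$ and $x\cdot V=\sum_{i\ge1}x_iV_i$.
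\item Let $Y=(X_{t_1},\dots,X_{t_k})$ with $0<t_1<\dots<t_k$. For $t>t_k$, the pair $(Y,Z_t)$ has a density $p(y,z)$. This function is bounded away from zero on compact subsets of $\R^{dk}\times(\Omega\cap\{t>t_k\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

Adding a constant drift $v\in\R^d$ to a path acts on its signature by the automorphism $\alpha_v$ that sends $V_0$ to $V_0+v\cdot V$ and fixes $V_1,\dots,V_d$. It preserves $\Omega$, the slices and their measures. In exponential coordinates it is linear, with entries polynomial in $v$. With $\beta_i=r-\sigma_i^2/2$, the Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
p(\alpha_vz)=p(z)\exp\Big(-v^\top\Sigma^{-1}(x-\beta t)-\frac t2\,v^\top\Sigma^{-1}v\Big).
\end{equation}

\subsection{Sig-OT ambiguity sets}

The path space is the closure of the lifts of time-augmented piecewise linear paths in a rough path metric of fixed variation order in $(2,3)$. Thus $Z_T$ is continuous on path space and takes values in $\cK_T$.

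Fix a set $\cW$ of nonempty words of length at most $N$, with signature coordinates $\Phi=(\phi_I)_{I\in\cW}$ on $G_T$. Fix budgets $\delta\in(0,\infty)^\cW$ and a score $s=\sum_I\ell_I\phi_I$ with $\ell\ne0$. We omit the normalizers of \citet{IS}, since they can be absorbed into $\ell$ and $\delta$ without changing $\kappa$.

A law $\nu$ on $G_T$ has \emph{cost at most} $\eps$ if there is a coupling of $Z'\sim\nu$ and $Z\sim p_T$ such that
\[
\E|\phi_I(Z')-\phi_I(Z)|\le\eps\delta_I\qquad\text{for all }I\in\cW .
\]
Couplings lift to path space by disintegration. Hence $Q\in\cU_{\eps\delta}(P_0)$ exactly when the law of $Z_T$ under $Q$ has cost at most $\eps$. For such $Q$, Proposition~3.3 and Theorem~3.5 of \citet{IS} state that
\begin{align}
\E_Q[s]-\E_{P_0}[s]&\le\eps\kappa,\label{eq:IS1}\\
Q(s\ge b)&\le\inf_{u>0}\Big\{\frac{\eps\kappa}{u}+\E_{P_0}\Big[\Big(1-\frac{(b-s)_+}{u}\Big)_+\Big]\Big\}.\label{eq:IS2}
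\end{align}

We call $\cW$ \emph{free} if its coordinates are algebraically independent on $G_T$. Equivalently, $d\Phi$ has rank $|\cW|$ almost everywhere on $G_T$.

The main examples come from Lyndon words, that is, words that are lexicographically smaller than all their proper rotations for a fixed order of the alphabet. We always exclude the one-letter word $0$. The coordinates of the Lyndon words of length at most $N$ form a global chart of $G_T$ that includes $x_1,\dots,x_d$. This chart is polynomial with polynomial inverse \citep[Theorem~6.1]{Reut}, so its Jacobian is constant. Its coordinate vector fields $\partial_I$ therefore have polynomial coefficients and zero divergence. Every set of Lyndon words is free.

\section{Local Embedding of Signature Laws}\label{sec:embedding}

A function $\psi_0\in C_c^\infty(\Omega_\theta)$, $\theta>0$, is called \emph{neutral} if
\[
\int\psi_0=0\qquad\text{and}\qquad\int e^{x_i}\psi_0=0,\quad 1\le i\le d .
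\]

\begin{theorem}[Local embedding]\label{thm:embedding}
For $\psi_0\in C_c^\infty(\Omega_T)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The function $\psi_0$ is neutral.
\item For some $\eps\ne0$, the function $p_T+\eps\psi_0$ is the density of $Z_T$ in a martingale model.
\item For all sufficiently small $|\eps|$, the function $p_T+\eps\psi_0$ is the density of $Z_T$ in a martingale model with $a_t=a^\eps(Z_t)$, where $a^\eps$ is smooth and $\sup|a^\eps-\Sigma|=O(|\eps|)$.
\end{enumerate}
\end{theorem}

We reduce the theorem to a linear equation in Section~\ref{subsec:variations} and solve that equation in Section~\ref{subsec:solve}.

\subsection{From the forward equation to models}\label{subsec:variations}

\begin{definition}[Variations]
A variation is a pair $(\psi,\mu)$ of smooth functions on $\{t\le T\}$, with $\psi$ real-valued and $\mu$ valued in symmetric $d\times d$ matrices. Both vanish outside a compact subset of $\Omega$, and
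\begin{equation}\label{eq:variation}
A\psi=D^*\mu:=\sum_{i,j}D_{ij}^*\mu_{ij}.
\end{equation}
The trace of the variation at time $\theta$ is the restriction of $\psi$ to $G_\theta$.
\end{definition}

\begin{lemma}[Realization of variations]\label{lem:realize}
Let $(\psi,\mu)$ be a variation.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $p+\psi>0$ and that $p\Sigma+\mu$ is positive definite on $\Omega\cap\{t\le T\}$. Put
\begin{equation}\label{eq:dupire}
a=\Sigma+\frac{\mu-\psi\Sigma}{p+\psi}
\end{equation}
there, and $a=\Sigma$ elsewhere. Then there is a martingale model with $a_t=a(Z_t)$ in which $Z_t$ has density $p+\psi$ for every $t\in(0,T]$.
\item Let $Y$ be as in Lemma~\ref{lem:density}(iii), and suppose that the variation vanishes on $\{t\le t'\}$ for some $t'\in(t_k,T)$. Let $\zeta\in C_c^\infty(\R^{dk})$ and $\eta>0$. For small $|\eps|$ there is a model in $\cM_\eta$ that agrees with $P_0$ up to time $t'$ and in which $(Y,Z_t)$ has density $p(y,z)+\eps\zeta(y)\psi(z)$ for $t\in[t',T]$. In this model $a_t=\Sigma$ whenever $Z_t$ is outside the support of the variation.
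\end{enumerate}
\end{lemma}

\begin{proof}
We use the superposition principle \citep[Theorem~2.5]{Trevisan}. It concerns a narrowly continuous probability solution $(\nu_t)$ of a Fokker--Planck equation on a Euclidean space, with Borel drift and covariance that are integrable against $d\nu_t\,dt$. It states that $(\nu_t)$ is the flow of marginals of a solution of the associated martingale problem.

(i) Integrating \eqref{eq:variation} over slices shows that $\int_{G_t}\psi=0$ for all $t$. Since $(p+\psi)a=p\Sigma+\mu$, the probability densities $p+\psi$ solve the Fokker--Planck equation of $A+\sum a^{ij}D_{ij}$. View $G$ inside the truncated tensor algebra, where the fields $V_i$ are linear. The integrability condition holds because $a$ is bounded and the baseline signature has all moments. The resulting solution of the martingale problem is a weak solution of $dZ=Z\otimes\circ\,d(t,X)$ started at the identity, with $X$ as in \eqref{eq:model}. Hence $Z$ is the signature of $X$.

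(ii) Use \eqref{eq:dupire} with $p(y,z)$, $\eps\zeta\psi$ and $\eps\zeta\mu$ in place of $p$, $\psi$ and $\mu$. By Lemma~\ref{lem:density}(iii), $a-\Sigma=O(|\eps|)$ uniformly. Apply the same argument on $[t',T]$ to $(Y,Z_t)$, with $Y$ constant in time. Then glue the solution to $P_0$ on $[0,t']$, conditionally on $(Y,Z_{t'})$.
\end{proof}

\subsection{Compactly supported solutions}\label{subsec:solve}

Let $\mathsf U$ be the algebra of left-invariant differential operators on $G$, and let $\mathsf I$ be the left ideal generated by $A$ and the $D_{ij}$. Define linear forms $\gamma_i$ on $\fg$ by $Wh_i=\gamma_i(W)h_i$, $0\le i\le d$. They vanish on $[\fg,\fg]$. Put
\[
E_i=V_i\quad(1\le i\le d),\qquad E_0=1-\sum_{i=1}^dV_i .
\]

\begin{lemma}[Algebraic identity]\label{lem:algebra}
For every $W\in\fg$ and $0\le i\le d$, the operator $(W-\gamma_i(W))E_i$ belongs to $\mathsf I$.
\end{lemma}

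\begin{proof}
We use the classical weight decomposition for nilpotent Lie algebras. Let $\mathsf M=\mathsf U/\mathsf I$ and let $\mathsf e$ be the class of $1$, which generates $\mathsf M$. For $\lambda\in\{0,1\}$, let $\mathsf M_i^\lambda$ consist of the elements annihilated by some power of $V_i-\lambda$. This is a submodule, because $\ad_{V_i}^N=0$ on $\fg$ and
\[
(V_i-\lambda)^nW=\sum_k\binom nk(\ad_{V_i}^kW)(V_i-\lambda)^{n-k},\qquad W\in\fg .
\]
Since $V_i(V_i-1)\mathsf e=2D_{ii}\mathsf e=0$, we have $(1-V_i)\mathsf e\in\mathsf M_i^0$ and $V_i\mathsf e\in\mathsf M_i^1$. Thus $\mathsf M=\mathsf M_i^0\oplus\mathsf M_i^1$. The projection $\pi_i$ onto the second summand commutes with $\mathsf U$ and satisfies $\pi_i\mathsf e=V_i\mathsf e$. In particular, $AV_i\mathsf e=\pi_iA\mathsf e=0$.

The map $\pi_i$ preserves each $\mathsf M_j^\lambda$, so it commutes with $\pi_j$. Therefore $V_jV_i\mathsf e=\pi_i\pi_j\mathsf e$ is symmetric in $i$ and $j$. For $i\neq j$ it equals $2D_{ij}\mathsf e=0$.

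These relations give $WE_i\mathsf e=\gamma_i(W)E_i\mathsf e$ for $W\in\{A,V_1,\dots,V_d\}$ and $0\le i\le d$. The elements $W$ with this property form a Lie subalgebra. It contains a generating set, so it is $\fg$.
\end{proof}

The next two statements carry a drift parameter $v$. Only the proof of Theorem~\ref{thm:second} needs $v\ne0$. We split the exponential coordinates as $(t,w)$.

\begin{lemma}[Solvability on cylinders]\label{lem:solve}
Let $J$ be a bounded open interval, $O$ a bounded connected open set in the variable $w$, and $C\subset O$ a compact set. There are constants $c,n_0$ with the following property. Let $v\in\R^d$, and let $\varphi\in C_c^\infty(G)$ have support in $\alpha_v(J\times C)$ and satisfy $\int\varphi h_i=0$ for $0\le i\le d$. Then there are $\psi,\mu\in C_c^\infty(\alpha_v(J\times O))$, with $\mu$ symmetric, such that
\[
\varphi=-A\psi+D^*\mu,\qquad\|\psi\|_\infty+\|\mu\|_\infty\le ce^{c|v|}\|\varphi\|_{C^{n_0}} .
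\]
\end{lemma}

\begin{proof}
A test function $f$ with support in $J\times C$ and zero integral can be written as $f=\dv\Xi$, with $\Xi\in C_c^\infty(J\times O)$ and $\|\Xi\|_{C^n}\le c_n\|f\|_{C^n}$. Indeed, fix a probability density $k\in C_c^\infty(J)$. The function $f-k(t)\int f\,dt$ has a compactly supported primitive in $t$. To $\int f\,dt$ we apply the compactly supported Poincar\'e lemma on $O$, whose proof by a partition of unity and iterated integration gives the estimate. After a linear change of variables, the same holds on $\alpha_v(J\times O)$ with constants polynomial in $|v|$.

Fix a basis $(W_k)$ of $\fg$. Apply this fact to $\varphi h_i$, and write the resulting field as $-h_i\sum_kf_{ik}W_k$. Dividing its divergence by $h_i$ gives
\[
\varphi=\sum_k\big(W_k-\gamma_i(W_k)\big)^*f_{ik},\qquad0\le i\le d .
\]
Since $\sum_iE_i=1$, it follows that
\[
\varphi=\sum_iE_i^*\varphi=\sum_{i,k}\big((W_k-\gamma_i(W_k))E_i\big)^*f_{ik}.
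\]
By Lemma~\ref{lem:algebra}, each operator in parentheses has the form $PA+\sum_{j,l}P_{jl}D_{jl}$ with fixed $P,P_{jl}\in\mathsf U$ and $P_{jl}=P_{lj}$. Its adjoint sends $f_{ik}$ to $-A(P^*f_{ik})+\sum D_{jl}^*(P_{jl}^*f_{ik})$. Summing gives $\psi$ and $\mu$.

On $\alpha_v(J\times O)$, the coefficients of the frame $(W_k)$ and of its inverse grow polynomially in $|v|$, together with their derivatives. The $C^n$ norms of $h_i^{\pm1}$ there are at most $ce^{c|v|}$. This proves the estimate.
\end{proof}

\begin{proposition}[Prescribed traces]\label{prop:trace}
Let $\theta\in(0,T]$, let $J$ be an open interval containing $\theta$, and let $C\subset\Omega_\theta$ be compact. There are a compact set $C'\subset\Omega\cap\{t\in J\}$ and constants $c,n_0$ with the following property. For every $v\in\R^d$, every neutral $\psi_0$ with support in $\alpha_v(C)$ is the trace at time $\theta$ of a variation supported in $\alpha_v(C')$, and
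\[
\|\psi\|_\infty+\|\mu\|_\infty\le ce^{c|v|}\|\psi_0\|_{C^{n_0}} .
\]
\end{proposition}

\begin{proof}
Since $\Omega_\theta$ is connected, $C$ has a connected open neighborhood $O$ with compact closure in $\Omega_\theta$. Shrink $J$ so that the closure $C'$ of $J\times O$ is a compact subset of $\Omega$ within the original time window. Let $C_1\subset O$ be a compact neighborhood of $C$. We have $\alpha_v(z)e^{\tau A}=\alpha_v(ze^{\tau(A-v\cdot V)})$. Hence there is $c_0>0$ such that
\[
\alpha_v(C)e^{\tau A}\subset\alpha_v(J\times C_1)\qquad\text{whenever }(1+|v|)|\tau|\le c_0 .
\]
Take $k\in C_c^\infty(-c_0,c_0)$ equal to $1$ near $0$, and define
\[
\psi_1(ze^{\tau A})=k\big((1+|v|)\tau\big)\psi_0(z),\qquad z\in G_\theta,\ \tau\in\R .
\]
Then $A\psi_1$ vanishes near $G_\theta$. It splits as $\varphi_-+\varphi_+$, with compact supports in $\{t<\theta\}$ and $\{t>\theta\}$. The flow of $A$ preserves the measure and each $h_i$, and $\psi_0$ is neutral. Therefore $\int\varphi_\pm h_i=0$.

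Apply Lemma~\ref{lem:solve} on the two halves of the cylinder. We obtain $\varphi_\pm=-A\psi_\pm+D^*\mu_\pm$, where $\psi_\pm$ vanish near $G_\theta$. The pair $(\psi_1+\psi_-+\psi_+,\ \mu_-+\mu_+)$, restricted to $\{t\le T\}$, is the required variation. The estimate follows because $\|\varphi_\pm\|_{C^{n_0}}$ is at most a polynomial in $|v|$ times $\|\psi_0\|_{C^{n_0}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
Clearly (iii) implies (ii). Statement (ii) implies (i), because $\E[e^{X^i_T}]=e^{rT}$ in every martingale model. If (i) holds, Proposition~\ref{prop:trace} gives a variation $(\psi,\mu)$ with trace $\psi_0$. Lemma~\ref{lem:realize}(i), applied to $(\eps\psi,\eps\mu)$, gives (iii).
\end{proof}

\begin{remark}\label{rem:price}
The logarithm matters. The proof of Lemma~\ref{lem:algebra} uses that $V_i^2-V_i$ has two distinct roots as a polynomial in $V_i$. If the state channel is the discounted price itself, the operator becomes $V_i^2$, and there are further constraints. For example, the coordinate $\int_0^T(\widetilde S_t-1)\,dt$ has mean zero in every martingale model, so its martingale premium vanishes.
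\end{remark}

\section{Sig-OT Bounds under the Martingale Constraint}\label{sec:bounds}

\subsection{Transport estimates}

Let $\nu$ be a finite signed measure on $\cK_T$ with total mass zero and $\int|\Phi|\,d|\nu|<\infty$. Put
\[
\|\nu\|=\sup\Big\{\int f(\Phi)\,d\nu:\ |f(y)-f(y')|\le\sum_{I\in\cW}\frac{|y_I-y'_I|}{\delta_I}\Big\}.
\]
Then $|\int s\,d\nu|\le\kappa\|\nu\|$.

\begin{lemma}[Common couplings]\label{lem:coupling}
\begin{enumerate}[label=(\roman*)]
\item If a law $\nu$ has cost at most $\eps$, then a law $\nu'$ has cost at most $\eps+\|\nu'-\nu\|$.
\item Let $\Xi$ be a smooth vector field with compact support in $\Omega_T$. Suppose that $p_T-\dv\Xi>0$ on $\Omega_T$ and that $\int|\Xi\phi_I|\le\eps\delta_I$ for all $I\in\cW$. Then $p_T-\dv\Xi$ has cost at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Kantorovich--Rubinstein duality gives a coupling of $\nu'$ and $\nu$ with $\sum_I\E|\phi_I(Z')-\phi_I(Z)|/\delta_I=\|\nu'-\nu\|$. Glue it to the given coupling.

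(ii) We use the flow of \citet{Moser}. Let $\rho_\theta=p_T-\theta\dv\Xi$ for $0\le\theta\le1$. The flow $\Psi_\theta$ of $\Xi/\rho_\theta$ carries $p_T$ to $\rho_\theta$. For $Z\sim p_T$ and every $I$,
\[
\E|\phi_I(\Psi_1Z)-\phi_I(Z)|\le\int_0^1\!\int\frac{|\Xi\phi_I|}{\rho_\theta}\,\rho_\theta\,dz\,d\theta=\int|\Xi\phi_I|.\qedhere
\]
\end{proof}

The forward prices can be corrected cheaply by moving mass in the tails. Fix a probability density $g^0\in C_c^\infty(\Omega_T)$. For $1\le i\le d$ and $n\in\mathbb Z$, put
\[
v^i=\Sigma e_i/\sigma_i,\qquad g^i_n=g^0\circ\alpha_{-nv^i},\qquad\chi^i_n=-e^{-n\sigma_iT}\partial_ig^i_n .
\]
Here $e_i$ is the $i$th basis vector of $\R^d$, and $\partial_i$ is the coordinate field of $x_i$ in the Lyndon chart. The $i$th component of $v^i$ is $\sigma_i$, and $(v^i)^\top\Sigma^{-1}v^i=1$. Integration by parts gives
\begin{equation}\label{eq:chi}
\int\chi^i_n=0,\qquad\int e^{x_j}\chi^i_n=\1_{\{i=j\}}\int e^{x_i}g^0 .
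\end{equation}
These values do not depend on $n$.

\begin{lemma}[Density of neutral functions]\label{lem:dense}
Every signed measure $\nu$ as above is a $\|\cdot\|$-limit of neutral functions on $\Omega_T$.
\end{lemma}

\begin{proof}
Approximate the positive and negative parts of $\nu$ by finitely supported measures of the same mass. Move the atoms into the dense set $\Omega_T$ and mollify. This reduces the claim to $\nu=\psi_0\in C_c^\infty(\Omega_T)$ with $\int\psi_0=0$. By \eqref{eq:chi}, there are numbers $c_i$ such that $\psi_0-\sum_ic_i\chi^i_n$ is neutral for every $n$. Finally,
\[
\|\chi^i_n\|\le e^{-n\sigma_iT}\sum_{I\in\cW}\delta_I^{-1}\int|\partial_i\phi_I|\,g^i_n\longrightarrow0\qquad(n\to\infty),
\]
because the integrals grow polynomially in $n$.
\end{proof}

\subsection{Robust expectations for affine signature scores}

Let $\Pi(\eps)$ be the supremum of $\E_Q[s]-\E_{P_0}[s]$ over $Q\in\cU_{\eps\delta}(P_0)$. Let $\Pi_\eta(\eps)$ be the supremum over $\cM_\eta\cap\cU_{\eps\delta}(P_0)$. Then $\Pi_\eta(\eps)\le\Pi(\eps)\le\eps\kappa$. Write $c_\lambda(z,z')=\sum_I\lambda_I|\phi_I(z)-\phi_I(z')|$, and define
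\[
\kappa_*=\min\big\{\lambda\cdot\delta:\ \lambda\in\R_+^\cW,\ |s(z)-s(z')|\le c_\lambda(z,z')\text{ for all }z,z'\in\cK_T\big\}.
\]

\begin{theorem}[First-order premium]\label{thm:first}
For every word set $\cW$ and every $\eta\in(0,\infty]$,
\[
\lim_{\eps\downarrow0}\frac{\Pi_\eta(\eps)}\eps=\lim_{\eps\downarrow0}\frac{\Pi(\eps)}\eps=\kappa_* .
\]
If $\cW$ is free, then $\kappa_*=\kappa$.
\end{theorem}

\begin{proof}
The second limit is a routine consequence of duality. Clearly $\Pi(\eps)\le\eps\kappa_*$. By Theorem~2.6 of \citet{IS}, there is $\lambda^\eps\in\R_+^\cW$ with
\[
\Pi(\eps)=\eps\,\lambda^\eps\cdot\delta+\E_{P_0}\Big[\sup_{z\in\cK_T}\big(s(z)-s(Z_T)-c_{\lambda^\eps}(z,Z_T)\big)\Big].
\]
The supremum is nonnegative. So $\lambda^\eps$ stays bounded and the expectation tends to zero. Let $\lambda$ be any limit point of $\lambda^\eps$ as $\eps\downarrow0$. For each $z$, Fatou's lemma gives $s(z)-s(Z_T)\le c_\lambda(z,Z_T)$ almost surely. By continuity, $\lambda$ is feasible in the definition of $\kappa_*$. Hence $\Pi(\eps)/\eps\to\kappa_*$.

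For the first limit, fix $\eps_0,\vartheta>0$ and $Q\in\cU_{\eps_0\delta}(P_0)$. Write the law of $Z_T$ under $Q$ as $p_T+\eps_0\nu$. Mixing with the diagonal coupling shows that $p_T+\eps\nu$ has cost at most $\eps$ for $0<\eps\le\eps_0$. By Lemma~\ref{lem:dense}, there is a neutral $\psi_0$ with $\|\psi_0-\nu\|\le\vartheta$. For small $\eps$, Theorem~\ref{thm:embedding} realizes $p_T+\eps\psi_0$ in $\cM_\eta$. Its cost is at most $(1+\vartheta)\eps$ by Lemma~\ref{lem:coupling}(i). Thus
\[
\Pi_\eta\big((1+\vartheta)\eps\big)\ge\eps\Big(\int s\,d\nu-\kappa\vartheta\Big).
\]
Let $\eps\downarrow0$, then $\vartheta\downarrow0$, and take the supremum over $Q$. This gives $\liminf_{\eps\downarrow0}\Pi_\eta(\eps)/\eps\ge\Pi(\eps_0)/\eps_0$. Now let $\eps_0\downarrow0$.

If $\cW$ is free, then $\Phi(\Omega_T)$ has nonempty interior. Varying one coordinate at a time shows that every feasible $\lambda$ satisfies $\lambda_I\ge|\ell_I|$.
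\end{proof}

For Lyndon words we can estimate the remaining gap. Write $\ell_i$ for the coefficient of the one-letter word $i\in\{1,\dots,d\}$, with $\ell_i=0$ if that word is not selected.

\begin{theorem}[Size of the improvement]\label{thm:second}
Let $\cW$ consist of Lyndon words, and let $\eta\in(0,\infty]$. There are $c_1,c_2>0$ such that, for all sufficiently small $\eps>0$ and $L=\log(1/\eps)$,
\[
c_1\,\eps\sum_{i:\,\ell_i>0}e^{-\sigma_i\sqrt{8TL}}\ \le\ \eps\kappa-\Pi_\eta(\eps)\ \le\ c_2\,\eps\sum_{i:\,\ell_i\ne0}e^{-\sigma_i\sqrt{8TL}} .
\]
In particular, if $\ell_1=\dots=\ell_d=0$, then $\Pi_\eta(\eps)=\eps\kappa$ for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: linking the two tails.}
Fix $i$. By \eqref{eq:chi}, the function $\chi^i_j-\chi^i_{j+1}$ is neutral for every $j\in\mathbb Z$. It is supported in $\alpha_{jv^i}(C)$, where $C=\supp g^i_0\cup\supp g^i_1$. Its $C^{n_0}$ norm is at most $ce^{c|j|}$. By Proposition~\ref{prop:trace} and \eqref{eq:CM}, it is the trace at time $T$ of a variation with
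\[
|\psi|+|\mu|\le p\,\exp\big(Tj^2/2+c|j|+c\big).
\]
Let $n\ge1$. Sum over $-n\le j<n$ and multiply by $e^{-n\sigma_iT}$. With $q_i=e^{-2n\sigma_iT}$, we find that $-\partial_i(g^i_{-n}-q_ig^i_n)$ is the trace of a variation with
\begin{equation}\label{eq:tailsize}
|\psi|+|\mu|\le p\,\exp\big(Tn^2/2+cn\big).
\end{equation}

\emph{Step 2: the upper bound on the gap.}
Define
\[
\Xi=\sum_{I\in\cW,\ |I|\ge2}\delta_I\sgn(\ell_I)\,g^0\,\partial_I+\sum_{i:\,\ell_i\ne0}\delta_i\sgn(\ell_i)\,\frac{g^i_{-n}-q_ig^i_n}{1+q_i}\,\partial_i .
\]
For $|I|\ge2$ the function $\partial_Ig^0$ is neutral. Hence $-\dv\Xi$ is the trace of a variation satisfying \eqref{eq:tailsize}, with a larger $c$. Choose $n=\lfloor\sqrt{2L/T}-c'\rfloor$ with a constant $c'>c/T$. Then $\eps\exp(Tn^2/2+cn)\to0$. For small $\eps$, Lemma~\ref{lem:realize}(i) therefore realizes $p_T-\eps\dv\Xi$ in $\cM_\eta$.

Since $\int|\Xi\phi_I|\le\delta_I$, this law has cost at most $\eps$ by Lemma~\ref{lem:coupling}(ii). Its premium is
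\[
\eps\int\Xi s=\eps\kappa-\eps\sum_{i:\,\ell_i\neq0}|\ell_i|\delta_i\frac{2q_i}{1+q_i}.
\]
Our choice of $n$ gives $q_i\le ce^{-\sigma_i\sqrt{8TL}}$.

\emph{Step 3: the lower bound on the gap.}
Suppose that $\ell_i>0$, and let $Q\in\cM_\infty\cap\cU_{\eps\delta}(P_0)$. Under a feasible coupling, let $\xi'$ and $\xi$ be the values of $X^i_T$ under $Q$ and $P_0$. Put $\Delta=\xi'-\xi$. For $R\ge1$,
\[
\Delta_+\le(-R-\xi)_++e^R(e^{\xi'}-e^\xi)_+,\qquad(e^\xi-e^{\xi'})_+\le(e^\xi-e^R)_++e^R\Delta_- .
\]
The forward prices agree, so $\E(e^{\xi'}-e^\xi)_+=\E(e^\xi-e^{\xi'})_+$. Since $\xi$ is Gaussian with variance $\sigma_i^2T$, we obtain
\[
\E\Delta_+\le\exp\Big(-\frac{R^2}{2\sigma_i^2T}+cR\Big)+e^{2R}\,\E\Delta_- .
\]
Take $R=\sigma_i\sqrt{2TL}+c''$ with a large constant $c''$. The first term is then $o(\eps)$, uniformly in $Q$.

Let $G_i=\eps\delta_i-\E\Delta$. From $\E|\Delta|\le\eps\delta_i$ we get $G_i\ge\E\Delta_-$. Hence
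\[
\eps\delta_i\le G_i+\E\Delta_+\le(1+e^{2R})G_i+o(\eps),
\]
so $G_i\ge c\eps e^{-\sigma_i\sqrt{8TL}}$. The premium of $Q$ is at most $\eps\kappa-\sum_{i:\,\ell_i>0}\ell_iG_i$.
\end{proof}

\begin{example}
Consider the two scores in Section~5.2 of \citet{IS}, with $d=1$, $T=1$ and $r$ equal to their baseline drift. As they do, we write the letters as $X$ and $t$.

Their tail score uses $\cW=\{Xt,Xtt,XXt,XXXt\}$. These are Lyndon words for the order $X<t$. By Theorem~\ref{thm:second}, the bound \eqref{eq:IS1} is exact for small budgets, even within an arbitrarily narrow volatility band.

Their risk factor uses $\cW=\{X,tX,Xt,XX\}$. This set is not free, since $\phi_X=\phi_{tX}+\phi_{Xt}$ and $\phi_{XX}=\phi_X^2/2$. The increment of $\phi_{XX}$ between two points is the increment of $\phi_X$ times the average of its two values. Sending this average to infinity shows that a feasible $\lambda$ has $\lambda_{XX}\ge|\ell_{XX}|$. Setting it to zero leaves a linear condition on the other three coordinates. The Hahn--Banach theorem then gives
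\[
\kappa_*=|\ell_{XX}|\delta_{XX}+\min_{\theta\in\R}\big\{|\ell_X+\theta|\delta_X+|\ell_{tX}-\theta|\delta_{tX}+|\ell_{Xt}-\theta|\delta_{Xt}\big\}.
\]
Any first-order improvement on $\kappa$ here comes from the linear relation between the coordinates.
\end{example}

\subsection{Worst-case probabilities for signature half-space events}

A fixed neutral perturbation changes a probability by $O(\eps)$, whereas \eqref{eq:IS2} allows a change of order $\sqrt\eps$. To reach that order we must nearly empty a thin strip below the threshold. We do so with a short burst of volatility, so the next result concerns $\cM_\infty$.

\begin{theorem}[Sharpness of the shifted-threshold bound]\label{thm:prob}
Let $\cW$ be free, and let $f$ be the density of $s(Z_T)$ under $P_0$. For Lebesgue-almost every $b$, as $\eps\downarrow0$,
\[
\sup_{Q\in\cM_\infty\cap\,\cU_{\eps\delta}(P_0)}Q(s\ge b)=P_0(s\ge b)+\sqrt{2\kappa f(b)\eps}+o(\sqrt\eps).
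\]
The right-hand side of \eqref{eq:IS2} has the same expansion.
\end{theorem}

\begin{proof}
At a Lebesgue point $b$ of $f$, the expectation in \eqref{eq:IS2} equals $P_0(s\ge b)+f(b)u/2+o(u)$. Taking $u$ proportional to $\sqrt\eps$ and optimizing the constant gives the upper bound. It remains to construct models that attain it.

\emph{Step 1: a transversal direction.}
Parametrize $G$ by $(\tau,z)\mapsto ze^{-\tau A}$, $z\in G_T$. In these coordinates $A=-\partial_\tau$, and $V_i$ becomes the field $W^i_\tau=e^{-\tau\ad_A}V_i$ on $G_T$. The elements $\ad_A^kV_i$ generate a subalgebra that is stable under $\ad_A$. Together with $A$ it spans $\fg$, so it spans the tangent spaces of $G_T$. Since $s$ is not constant, there is an $i$ such that
\[
W^i_\tau s=\tau^jq+O(\tau^{j+1})
\]
for some $j\ge0$ and some nonzero polynomial $q$ on $G_T$. Fix this $i$, and write $W_\tau=W^i_\tau$ and $\cL_\tau=\frac12(W_\tau^2+W_\tau)$. Thus $\cL_\tau$ is $D_{ii}^*$ in the new coordinates.

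Let $O\subset\Omega_T$ be the open set of full measure on which $q\ne0$ and $d\Phi$ has full rank. On $O$ choose a smooth field $\Gamma$ with $\Gamma\phi_I=\delta_I\sgn(\ell_I)/\kappa$ for $I\in\cW$. Then $\Gamma s=1$. By the coarea formula, $dz=\omega_b(dz)\,db$ on $O$, where $\omega_b$ is carried by $\{s=b\}$. For $g\in C_c(O)$, the map $b\mapsto\int g\,d\omega_b$ is continuous. Almost every $b$ is a Lebesgue point with $f(b)=\int p_T\,d\omega_b<\infty$. Fix such a $b$. We may assume that $f(b)>0$.

\emph{Step 2: a nearly optimal law.}
Fix $\vartheta\in(0,1)$. Choose $g\in C_c^\infty(O)$ with $0\le g<p_T$ on $O$ and
\[
f_g:=\int g\,d\omega_b\ge(1-\vartheta)f(b).
\]
Put $C=\supp g$. By slightly shifting and mollifying $(1+y)\1_{[-1,0]}(y)$, choose $B\in C_c^\infty(\R)$ with
\[
B\ge0,\qquad B'\le1,\qquad\int B=\tfrac12,\qquad B(0)\ge1-\vartheta .
\]
Let $\bar B(y)=\int_y^\infty B$. We write $B_u,B'_u,\bar B_u$ for $B,B',\bar B$ evaluated at $(s-b)/u$. Define
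\[
\nu_u=p_T-\dv(uB_ug\Gamma)=p_T-B'_ug-uB_u\dv(g\Gamma).
\]
For small $u>0$ this is positive on $\Omega_T$. By Lemma~\ref{lem:coupling}(ii) and the coarea formula, it has cost at most $u^2(f_g/(2\kappa)+o(1))$, and
\begin{equation}\label{eq:gain}
\nu_u(s\ge b)=P_0(s\ge b)+uB(0)f_g+o(u).
\end{equation}

\emph{Step 3: separating the fine scale.}
Fix $\tau_0\in(0,T/2)$ so small that $W_{\tau_0}s\ne0$ on $C$ and
\begin{equation}\label{eq:room}
p(ze^{-\tau A})-g(z)\ge c_0>0\qquad\text{for }z\in C,\ 0\le\tau\le2\tau_0 .
\end{equation}
Put $w_u=2u^2\bar B_ug/(W_{\tau_0}s)^2\ge0$. Differentiating twice gives
\[
\cL_{\tau_0}w_u=-B'_ug+uB_ug_1+u^2\bar B_ug_2,
\]
where $g_1,g_2$ are smooth, supported in $C$, and independent of $u$. With $g_3=-g_1-\dv(g\Gamma)$, the remainder is
\[
\varrho_u:=u^{-2}\big(\nu_u-p_T-\cL_{\tau_0}w_u\big)=u^{-1}B_ug_3-\bar B_ug_2 .
\]
It has zero integral, is supported in $C$, and is bounded in $L^1$. As $u\downarrow0$ it converges weakly to the measure $\varrho=\frac12g_3\,\omega_b-\frac12\1_{\{s<b\}}g_2\,dz$. By the Arzel\`a--Ascoli theorem, $\|\varrho_u-\varrho\|\to0$. Use Lemma~\ref{lem:dense} to choose a neutral $\psi_0$ with $\|\psi_0-\varrho\|\le\vartheta$. Let $(\psi,\mu)$ be a variation with trace $\psi_0$ at time $T$.

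\emph{Step 4: the burst of volatility.}
Choose a probability density $k_u\in C_c^\infty(0,2\tau_0)$ so concentrated near $\tau_0$ that $\|\cL_\theta w_u-\cL_{\tau_0}w_u\|_\infty\le u^3$ for $\theta\in\supp k_u$. For $\tau\ge0$, define
\[
\psi^u(\tau,z)=\int_\tau^\infty k_u(\theta)\,\cL_\theta w_u(z)\,d\theta,\qquad\mu^u(\tau,z)=k_u(\tau)w_u(z)\,e_ie_i^\top .
\]
Then $-\partial_\tau\psi^u=\cL_\tau\mu^u_{ii}$, so $(\psi^u,\mu^u)$ is a variation. The matrix $\mu^u$ is positive semidefinite, and $\psi^u\ge-g-O(u)$. By \eqref{eq:room}, Lemma~\ref{lem:realize}(i) applies to $(\psi^u+u^2\psi,\ \mu^u+u^2\mu)$ for small $u$.

In the resulting model, $Z_T$ has density
\[
\nu_u+u^2(\psi_0-\varrho_u)+O(u^3),
\]
where the last term is supported in $C$ and has zero integral. This law still satisfies \eqref{eq:gain}. By Lemma~\ref{lem:coupling}(i), for small $u$ it has cost at most
\[
\eps:=u^2\big(f(b)/(2\kappa)+2\vartheta\big).
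\]
The gain in probability divided by $\sqrt\eps$ therefore has lower limit at least $(1-\vartheta)^2f(b)\,(f(b)/(2\kappa)+2\vartheta)^{-1/2}$. Let $\vartheta\downarrow0$.
\end{proof}

\section{Model Risk at Zero Budget}\label{sec:zero}

We turn from affine scores to the payoffs they are meant to approximate. Fix dates $0=t_0<t_1<\dots<t_m\le T$ and a closed set of maturities $\cT\subset[0,T]$. A Borel function has \emph{exponential growth} if it is bounded in absolute value by $ce^{c|x|}$. Let $F=f(X_{t_1},\dots,X_{t_m})$, where $f$ has exponential growth. This includes all payoffs of polynomial growth in the prices.

\begin{theorem}[Claims determined by signature laws]\label{thm:zero}
At least one of the following statements holds. If $f$ is continuous, exactly one holds.
\begin{enumerate}[label=(\roman*)]
\item There are a constant $f_0$ and functions $g_j,H_j$ of exponential growth such that, $P_0$-almost surely,
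\[
F=f_0+\sum_{j:\,t_j\in\cT}g_j(X_{t_j})+\sum_{j=1}^mH_j(X_{t_1},\dots,X_{t_{j-1}})\cdot(\widetilde S_{t_j}-\widetilde S_{t_{j-1}}).
\]
\item For every level $N$ and every $\eta>0$, there are $Q_-,Q_+\in\cM_\eta$ under which $Z_t$ has its baseline law for every $t\in\cT$, and
\[
\E_{Q_-}[F]<\E_{P_0}[F]<\E_{Q_+}[F].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We proceed backward in $k$, starting from $f_m=f$. Suppose that, for almost every value of $(X_{t_1},\dots,X_{t_m})$,
\begin{equation}\label{eq:induction}
F=f_k(X_{t_1},\dots,X_{t_k})+\sum_{j>k}\big[g_j(X_{t_j})+H_j\cdot(\widetilde S_{t_j}-\widetilde S_{t_{j-1}})\big].
\end{equation}
Here all functions have exponential growth, and $g_j=0$ if $t_j\notin\cT$. Write $f_k=f_k(y,x)$, where $x$ is the last argument. Consider the integrals
\begin{equation}\label{eq:pairing}
\iint f_k(y,x)\zeta(y)\xi(x)\,dy\,dx .
\end{equation}
The function $\xi\in C_c^\infty(\R^d)$ is required to be orthogonal to $1,e^{x_1},\dots,e^{x_d}$. The function $\zeta\in C_c^\infty(\R^{d(k-1)})$ is required to have zero integral if $t_k\in\cT$. For $k=1$, $\zeta$ is a number.

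\emph{Case 1: some integral \eqref{eq:pairing} is nonzero.}
Take a smooth probability density $\pi$ with compact support in the fiber $\Omega_{t_k}\cap\{x=0\}$. For $z$ in the fiber $G_{t_k}\cap\{x=0\}$, put $\psi_0(ze^{x\cdot V})=\pi(z)\xi(x)$. By Lemma~\ref{lem:density}(ii), this is a neutral function on $\Omega_{t_k}$, and its $x$-marginal is $\xi$.

Choose an open interval $J\ni t_k$ with closure in $(t_{k-1},t_{k+1})$, where $t_{m+1}=\infty$. If $t_k\notin\cT$, choose it disjoint from $\cT$. Proposition~\ref{prop:trace} gives a variation supported in $\{t\in J\}$ with trace $\psi_0$ at $t_k$. Apply Lemma~\ref{lem:realize}(ii) with $Y=(X_{t_1},\dots,X_{t_{k-1}})$, or part (i) if $k=1$. We obtain $Q_\eps\in\cM_\eta$ for small $|\eps|$. In this model $Z_t$ has density $p+\eps(\int\zeta)\psi$, which equals $p_t$ for $t\in\cT$.

After the window $J$, the increments of $X$ are those of the baseline and are independent of the past. Hence $(X_{t_1},\dots,X_{t_m})$ has a density, and \eqref{eq:induction} holds $Q_\eps$-almost surely. The terms $g_j$ keep their baseline expectations, and the trading gains have mean zero. Thus $\E_{Q_\eps}[F]-\E_{P_0}[F]$ equals $\eps$ times \eqref{eq:pairing}. The two signs of $\eps$ give (ii). The same reasoning shows that (i) would force equal expectations, so (i) fails.

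\emph{Case 2: all integrals \eqref{eq:pairing} vanish.}
If $t_k\notin\cT$, put $g_k=0$. Otherwise put $g_k(x)=\int f_k(y,x)\zeta_0(y)\,dy$, for a fixed test function $\zeta_0$ of integral one. Then $\iint(f_k-g_k)\zeta\xi=0$ for every test function $\zeta$ and every $\xi$ as above.

Choose test functions $\xi_0,\dots,\xi_d$ dual to $1,e^{x_1},\dots,e^{x_d}$, and let $b_i(y)=\int(f_k(y,x)-g_k(x))\xi_i(x)\,dx$. It follows that
\[
f_k(y,x)=g_k(x)+b_0(y)+\sum_{i=1}^db_i(y)e^{x_i}\qquad\text{almost everywhere},
\]
and all these functions have exponential growth. Substituting
\[
e^{X^i_{t_k}}=e^{rt_k}(\widetilde S^i_{t_k}-\widetilde S^i_{t_{k-1}})+e^{rt_k}\widetilde S^i_{t_{k-1}}
\]
gives \eqref{eq:induction} with $k-1$ in place of $k$.

If Case~2 occurs at every step, we arrive at (i). If moreover $f$ is continuous, all the functions constructed are continuous, and the identity in (i) holds on every path. Then $F$ has the same expectation in every martingale model with the baseline laws of $X_t$, $t\in\cT$. So (ii) fails.
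\end{proof}

\begin{example}\label{ex:options}
Let $d=1$, $m\ge2$, $t_m=T$, $S_t=S_0e^{X_t}$ and $K>0$. If (i) holds, then for almost every pair $y,y'$ of earlier values, $f(y,\cdot)-f(y',\cdot)$ is almost everywhere an affine function of $S_T$.

This fails for the two payoffs in Section~5.3.1 of \citet{IS}. The Asian call $(m^{-1}\sum_{j\ge1}S_{t_j}-K)_+$ has a kink at $S_T=mK-\sum_{1\le j<m}S_{t_j}$ whenever this number is positive. The lookback call $(\max_jS_{t_j}-K)_+$ has a kink at $S_T=\max(K,S_{t_0},\dots,S_{t_{m-1}})$. Both kinks move with the earlier prices. It also fails for an up-and-out call with barrier above $\max(K,S_0)$, whose sections vanish on one open set of earlier values and are not affine on another.

Thus (ii) holds for these claims with $\cT=[0,T]$. The models $Q_\pm$ belong to $\cU_\delta(P_0)$ for every word set of level at most $N$ and every $\delta\ge0$. Hence no valid premium bound for these payoffs can tend to zero with the budgets at a fixed level, even over $\cM_\eta$. A bound obtained from a surrogate needs a separate term for the approximation error.
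\end{example}

\begin{remark}
Without the martingale constraint, the zero-budget robust prices of these Asian and lookback calls are infinite. By Lemma~\ref{lem:density}(iii), the formula $dQ/dP_0=\1_{\{X_{t_1}>R\}}/P_0(X_{t_1}>R\mid Z_T)$ defines a probability measure for every $R$. Under it, $Z_T$ has its baseline law and $X_{t_1}>R$ almost surely.
\end{remark}

\section{Conclusion and Further Work}\label{sec:conclusion}

Around a Black--Scholes baseline, the martingale property imposes only the $d$ forward-price constraints on local smooth perturbations of the law of a truncated log-price signature. These constraints can be met at negligible transport cost. For free word sets, the Sig-OT expectation bound is therefore asymptotically sharp within arbitrage-free models, and so is the probability bound at almost every threshold. The options in Example~\ref{ex:options} keep model risk at zero budget.

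The results of Section~\ref{sec:bounds} concern small budgets, and their thresholds are not explicit. The relative correction in Theorem~\ref{thm:second} decays slowly, so the martingale constraint may still matter at the budgets used in practice. We have not determined the exact order of that correction when the terminal log-price has a negative coefficient. Nor have we determined the worst-case probability within a narrow volatility band, or how the price gaps of Section~\ref{sec:zero} depend on $N$. Signatures of the price itself and lifts that include running extrema satisfy further constraints, and they would require their own embedding theorems.

\appendix

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

We use three standard facts: H\"ormander's hypoellipticity theorem \citep{Hormander}, Chen's identity, and the support theorem. The last states that the support of $Z_t$ under $P_0$ is $\cK_t$; see \citet{FV}. Put $\cK=\bigcup_{t>0}\cK_t$. Chen's identity gives $\cK\cK\subset\cK$. Since translations are open maps,
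\begin{equation}\label{eq:ideal}
\cK\Omega\cup\Omega\cK\subset\Omega .
\end{equation}

\emph{Step 1: smoothness and positivity.}
The measure $dt\,P_0(Z_t\in dz)$ on $\{t>0\}$ is annihilated by the adjoint of $A+\sum\Sigma_{ij}D_{ij}$. This operator is a sum of squares plus a drift, and its fields generate $\fg$. So the measure has a smooth density $p$. By continuity in $t$, the restriction $p_t$ is the density of $Z_t$ for every $t>0$. By the support theorem, $\{p_t>0\}$ is dense in $\cK_t$, and $\{p>0\}\subset\Omega$.

Conversely, let $z\in\Omega_t$. Since $Z_\theta$ tends to the identity as $\theta\downarrow0$, there are $\theta<t$ and $w\in G_\theta$ with $p(w)>0$ and $w^{-1}z\in\Omega$. Independence of increments gives $p_t(z')=\E[p_\theta(z'Z_{t-\theta}^{-1})]$ for almost every $z'$. Fatou's lemma then gives $p_t(z)\ge\E[p_\theta(zZ_{t-\theta}^{-1})]$. The right-hand side is positive, because $w^{-1}z$ lies in the support of $Z_{t-\theta}$. This proves (i).

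\emph{Step 2: factorization.}
We claim that $\Omega_t=\Omega_\theta\Omega_{t-\theta}$ for $0<\theta<t$. One inclusion follows from \eqref{eq:ideal}. Given $z\in\Omega_t$, choose $w,w'\in\Omega$ near the identity, with times less than $\theta$ and $t-\theta$, such that $z'=w^{-1}z(w')^{-1}\in\Omega$. After a small change of $w$ within its slice, $z'$ is the signature of a piecewise linear path. Split that path to write $z'=z_1z_2$ with $z_1,z_2\in\cK$ and $wz_1\in G_\theta$. Then $z=(wz_1)(z_2w')$, and both factors lie in $\Omega$ by \eqref{eq:ideal}.

\emph{Step 3: connectedness and invariance.}
Each $\cK_\theta$ is connected, since it is the closure of a path-connected set. Write two points of $\Omega_t$ as $z_1z_2$ and $z_1'z_2'$, with all factors in $\Omega_{t/2}$. They lie in the connected sets $z_1\cK_{t/2}$ and $\cK_{t/2}z_2'$. Both sets are contained in $\Omega_t$, and both contain $z_1z_2'$. So $\Omega_t$ is connected.

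Replacing a short initial or final piece of a path by a steep segment shows that $\cK_t$ is invariant under left and right multiplication by $e^{x\cdot V}$. The same is then true of $\Omega$. This proves (ii).

\emph{Step 4: the joint density.}
The signature increments over successive intervals are independent. A version of the density of $(Y,Z_t)$ is therefore
\[
p(y,z)=\int p(z_1)\cdots p(z_k)\,p\big((z_1\cdots z_k)^{-1}z\big).
\]
Here the level-one coordinates of $z_j$ are $(t_j-t_{j-1},\,y_j-y_{j-1})$, with $t_0=0$ and $y_0=0$, and the integral runs over the remaining coordinates. This function is lower semicontinuous by Fatou's lemma.

Let $z\in\Omega_t$ with $t>t_k$. By Step~2, $z=z_1\cdots z_{k+1}$, with factors in $\Omega$ that have the prescribed time increments. Inserting products $e^{x\cdot V}e^{-x\cdot V}$ between the factors produces any prescribed $y$. By Step~3 the factors remain in $\Omega$. The continuous integrand is thus positive somewhere, so $p(y,z)>0$. A positive lower semicontinuous function is bounded away from zero on compact sets, which proves (iii).\qed

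\end{document}
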